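# Prime decompositions of submodular functions with a nearly quadratic number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**. Coullard showed that the ground set of a submodular function splits into a sequence of *prime sets*, and computed the weaker *pseudoprime* decomposition in $O(n^8)$ iterations of a variant of Schrijver's algorithm. For an integer-valued function on $n$ elements whose values lie in a range of known length $M$, we give a randomized algorithm that finds a complete prime decomposition with high probability. It uses $n^2\log^{O(1)}(nM)$ function evaluations and $n^3\log^{O(1)}(nM)$ arithmetic operations. Either kind of decomposition requires $\Omega(n^2)$ evaluations, already for $M=4n$. The main step reduces the whole decomposition to minimization problems of nearly linear total size, some of them restricted to nonempty sets. For the cut function of a digraph with $m$ arcs plus a modular function, with polynomially bounded integer data, the reduction gives randomized time $O((n+m)^{1+\varepsilon})$ for every fixed $\varepsilon>0$.

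## 1 Introduction

Submodular function minimization has become much cheaper since the ellipsoid algorithm of Grötschel, Lovász, and Schrijver [8] and the combinatorial algorithm of Schrijver [15]. Lee, Sidford, and Wong [11] minimize an integer-valued function with range $M$ using $O(n^2\log(nM))$ evaluations. Jiang [9] showed that $O(n^2\log n)$ evaluations suffice, and Ene and Nguyen [5] recently attained that number in strongly polynomial time.

Coullard [4] asked for more than a minimizer. She partitions the ground set into an ordered list of blocks, called prime sets, none of which can be split further. The marginal values of the blocks are first nonpositive and then nonnegative. The first group of blocks forms a minimizer, and every choice of one element from each of these blocks gives an extreme optimal solution of the dual linear program. Her Strong Components algorithm finds a decomposition into pseudoprime sets, a relaxation that permits ties, in $O(n^8)$ iterations. She asks whether this bound can be improved.

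We know of no later work on the decomposition itself. However, $n$ ordinary minimizations suffice to find it (Section 2.2), so the bound to beat is $O(n^3\log n)$ evaluations. There are two obstacles. First, there may be $n$ blocks, each defined relative to its predecessors. Removing them one at a time would give a cubic bound even if each block cost only one minimization. Second, recognizing a single block is a minimization over nonempty proper subsets. For that problem Graur, Pollner, Ramaswamy, and Weinberg [7] prove a quadratic lower bound and record a nearly cubic upper bound. Faster methods have been published for symmetric functions [2, 13] and for cut functions of digraphs [6].

Our main result, Theorem 10, finds a complete prime decomposition of any integer-valued submodular function with $n^2\log^{O(1)}(nM)$ evaluations and $n^3\log^{O(1)}(nM)$ arithmetic operations. Up to the logarithmic factors, these are the bounds of [5, 11] for finding one minimizer. The algorithm is Monte Carlo and weakly polynomial. Theorem 11 adapts the example of [7] to show that the exponent 2 is optimal, even for pseudoprime decompositions.

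The central step is Theorem 5, which removes the first obstacle. It reduces the whole decomposition to minimizations of nearly linear *total* size. To do so, it passes through long sequences of blocks of small marginal value without identifying them, and locates a block in the middle of the decomposition. The reduction only takes minors and adds modular terms, so it also gives an almost linear algorithm for cut functions (Corollary 6). Section 5 supplies the minimization over nonempty sets that the reduction needs in the oracle model.

We borrow the device of penalizing size, rewarding selected elements, and repeatedly halving the selected set. This is Quanrud's *shrink-wrapping* [14], designed for approximate directed minimum cuts; see also Mosenzon [12], and Cen et al. [1] for the penalty. The penalty makes that method approximate. We recover exactness with a sampling procedure that absorbs an unknown set by working at successively higher densities (Lemma 3).

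## 2 Definitions

Throughout, $f$ is an integer-valued submodular function on the subsets of $V$, with $n=|V|\ge2$ and $f(\emptyset)=0$. We are given an integer $M\ge 2$ with $\max f-\min f\le M$. The symbol $\subset$ denotes proper inclusion. We write $X+p$ for $X\cup\{p\}$, $\chi_X$ for the incidence vector of $X$, and $w(X)$ for $\sum_{p\in X}w(p)$. Logarithms are to base 2.

For $C\subseteq D$, the *minor* of $f$ on the interval $[C,D]$ is the function $X\mapsto f(C\cup X)-f(C)$ on the subsets of $D-C$. We also use the submodular function $\bar f(X):=f(V-X)-f(V)$.

### 2.1 Prime decompositions

The following is equivalent to the definition in [4]. For $C\subset D$, the block $D-C$ is *prime over $C$* if

$$f(X)>\max\{f(C),f(D)\}\quad\text{whenever } C\subset X\subset D. \tag{1}$$

It is *pseudoprime* if (1) holds with $\ge$. A *prime decomposition* is a chain $\emptyset=C_0\subset\cdots\subset C_q=V$ in which each $C_i-C_{i-1}$ is prime over $C_{i-1}$ and, for some $j$,

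$$f(C_0)\ge\cdots\ge f(C_j)\le\cdots\le f(C_q). \tag{2}$$

We say that it *passes through* $C_j$. Pseudoprime decompositions are defined likewise, and every prime decomposition is one.

### 2.2 Closed sets

Call $C$ *closed* if $f(C)\le f(X)$ for all $X\supseteq C$. In the language of [4], closed sets are the complements of the self minimizers of $\bar f$. Both $V$ and every minimizer of $f$ are closed.

To break ties, put

$$g(X):=f(X)+\frac{|X|}{n+1}.$$

Distinct nested sets have distinct $g$-values, and $C$ is closed exactly when $g(C)<g(X)$ for all $X\supset C$. Minimizers of a submodular function form a lattice, so $g$ has a unique minimizer among the supersets of a given $X$. This set, denoted $\mathrm{cl}(X)$, is closed.

**Lemma 1** *Let $C\subset C'$ be closed.*

1. *If $X\subseteq C'$, then $\mathrm{cl}(X)\subseteq C'$.*
2. *If $D$ minimizes $g$ subject to $C\subset D\subseteq C'$, then $D$ is closed, $f(D)\ge f(C)$, and $D-C$ is prime over $C$.*

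PROOF. Let $Z=\mathrm{cl}(X)$. Submodularity gives $g(Z\cap C')\le g(Z)+g(C')-g(Z\cup C')\le g(Z)$. Uniqueness forces $Z\cap C'=Z$, which proves item 1.

In item 2, the set $\mathrm{cl}(D)$ is therefore a competitor of $D$, so it equals $D$. If $C\subset X\subset D$, then $g(X)\ge g(D)$ and $|X|<|D|$. Hence $f(X)>f(D)\ge f(C)$, the last inequality holding because $C$ is closed. $\square$

Let $U$ be a minimizer of $f$. A chain of closed sets from $U$ to $V$ with prime blocks gives the part of a prime decomposition above $U$. Condition (1) is preserved by complementation, so the same construction for $\bar f$ and $V-U$ gives the part below $U$. It is therefore enough to construct such chains.

Here is the cubic method mentioned in the introduction. Start with the interval $[U,V]$. For each $v\notin U$ in turn, split the current interval $[C,C']$ with $v\in C'-C$ at $\mathrm{cl}(C+v)$. From then on, the interval containing $v$ satisfies $\mathrm{cl}(C+v)=C'$. At the end no interval has a closed set strictly inside it, and all blocks are prime by Lemma 1.

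### 2.3 Calls

Let $L$ be the least power of two that is at least $c\log(nM)$, where $c$ is a sufficiently large constant. The notation $\widetilde O$ hides fixed powers of $L$. *With high probability* means with probability at least $1-(nM)^{-b}$, where increasing $c$ makes $b$ any desired constant. Our algorithms give up rather than exceed their stated resource bounds.

We use two kinds of subroutine call on an interval $[K,B]$.

- An *ordinary call* returns the largest minimizer of $f(X)+a(X)$ subject to $K\subseteq X\subseteq B$. Here $a$ is a rational vector whose numerators and common denominator are bounded by $(nM)^{O(1)}$.
- A *strict call*, made only when $K$ is closed, returns a minimizer of $g(X)$ subject to $K\subset X\subseteq B$.

Each element $p$ has a positive integer weight $d(p)$, with $d(V)\le 2n^2$. The *size* of a call is $d(B-K)$. Weights other than $d\equiv1$ are needed only for Corollary 6.

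## 3 Penalized Closures

Let $h$ be a minor of $g$, with ground set $W$. For $\delta\ge0$, define

$$\rho_\delta(K):=\min_{K\subseteq X\subseteq W}\bigl(h(X)+\delta d(X)\bigr),\qquad \rho_\delta(Y\mid K):=\rho_\delta(K\cup Y)-\rho_\delta(K).$$

The function $\rho_\delta$ is nondecreasing. It is also submodular, as one sees by taking the union and intersection of two minimizing sets. Consequently $\rho_\delta(Y\mid K)$ is nonnegative and is nonincreasing in $K$.

### 3.1 Rewards

For fixed $\delta$ and a vector $w\ge0$ of *rewards*, let $B(K,w)$ be the largest minimizer of

$$h_w(X):=h(X)+\delta d(X)-w(X)$$

subject to $K\subseteq X\subseteq W$. The first item below is the standard monotonicity of parametric minimizers [16].

**Lemma 2** *Let $B=B(K,w)$.*

1. *If $K\subseteq K'$ and $w\le w'$, then $B\subseteq B(K',w')$.*
2. *If $w(p)\ge\rho_\delta(p\mid K)$, then $p\in B$.*
3. *$h(B)+\delta d(B)\le\rho_\delta(K)+w(B-K)$.*

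PROOF. Let $B'=B(K',w')$. Since $h_w(B\cap B')\ge h_w(B)$, submodularity gives $h_w(B\cup B')\le h_w(B')$. The same inequality then holds for $w'$, so $B\cup B'=B'$.

For item 2, we may assume by item 1 that $w$ vanishes outside $p$, and also that $p\notin K$. The best set containing $p$ has value $\rho_\delta(K+p)-w(p)\le\rho_\delta(K)$. Every set omitting $p$ has value at least $\rho_\delta(K)$. Thus some minimizer contains $p$.

For item 3, comparison with a set attaining $\rho_\delta(K)$ gives $h_w(B)\le\rho_\delta(K)-w(K)$. $\square$

### 3.2 Sweeps

Let $\delta>0$ and let $s$ be a power of two. A *$(\delta,s)$-sweep* enlarges a set $K$ in rounds $r=s,s/2,\dots,1$. Round $r$ draws a fresh sample $R\subseteq W$ that contains each $p$ independently with probability $\min\{1,d(p)/r\}$. It then replaces $K$ by any superset containing

$$\{p\in R:\ \rho_\delta(p\mid K)\le L\delta r\}.$$

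Early rounds accept a few expensive elements, and late rounds accept many cheap ones. The next lemma shows that the former make the latter cheap. Its proof is a leave-one-out argument, in the spirit of random sampling in matroids [10].

**Lemma 3** *Let $Y\subseteq W$ be fixed before a $(\delta,s)$-sweep, and suppose that initially $\Phi:=\rho_\delta(Y\mid K)\le L\delta s$. Then, after the sweep,*

$$\mathbf E\,d(Y-K)\le\frac{2\Phi\log s}{L\delta}.$$

PROOF. Write $\rho=\rho_\delta$. At the start of round $r$, let $Y_r:=\{p\in Y:\rho(p\mid K)\le L\delta r\}$. Then $Y_s=Y$, and the last round absorbs all of $Y_1$. It suffices to prove $\mathbf E\,d(Y_r-Y_{r/2})\le2\Phi/(L\delta)$ for each $r>1$.

Condition on the history before round $r$. Let $Z=R\cap Y_r$, and let $K'\supseteq K\cup Z$ be the set after the round. By submodularity,

$$\sum_{p\in Z}\rho\bigl(p\mid K\cup(Z-p)\bigr)\le\rho(Z\mid K)\le\rho(Y\mid K)\le\Phi.$$

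The event $p\in Z$ is independent of $Z-p$, and $\rho(p\mid K')\le\rho(p\mid K\cup(Z-p))$. Taking expectations gives

$$\sum_{p\in Y_r}\min\{1,d(p)/r\}\;\mathbf E\,\rho(p\mid K')\le\Phi.$$

An element $p\in Y_r$ with $d(p)\ge r$ is always sampled, so $\rho(p\mid K')=0$ for it. Therefore

$$\mathbf E\sum_{p\in Y_r}d(p)\rho(p\mid K')\le r\Phi.$$

Every member of $Y_r-Y_{r/2}$ has $\rho(p\mid K')>L\delta r/2$, and the required bound follows. $\square$

## 4 Decomposition into Prime Sets

### 4.1 Passing many blocks at once

The *gap* of a pair of closed sets $C\subset C'$ is $g(C')-g(C)$. The next lemma finds a closed set that either uses a noticeable part of the gap or has no cheap extension.

**Lemma 4** *Let $C\subset C'$ be closed, with gap $\Gamma$, and let $\gamma=\Gamma/(4L)$. Ordinary calls of total size $\widetilde O(d(C'-C))$ find, with high probability, a closed set $F$ with $C\subseteq F\subseteq C'$ and $g(F)-g(C)\le\Gamma/2$ such that at least one of the following holds:*

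1. *$g(F)-g(C)\ge\gamma$;*
2. *$g(X)-g(F)>\gamma$ whenever $F\subset X\subseteq C'$.*

PROOF. Let $h$ be the minor of $g$ on $[C,C']$, let $W=C'-C$, and identify $X\subseteq W$ with $C\cup X$. Then $h\ge0$. By Lemma 1, closures stay inside $W$, and $\rho_0(X)=h(\mathrm{cl}(X))$.

*The target.* For the analysis only, define $Y$ as follows. Begin with $Y=\emptyset$. While $h(Y)<\gamma$ and some $p\notin Y$ has $\rho_0(p\mid Y)\le\gamma$, replace $Y$ by $\mathrm{cl}(Y+p)$. The resulting set is closed and has $h(Y)<2\gamma$. Moreover,

$$h(Y)<\gamma\quad\Longrightarrow\quad h(X)-h(Y)>\gamma\ \text{ for all }X\supset Y. \tag{3}$$

Constructing $Y$ might take $|W|$ successive closures. We compute a superset instead.

*The procedure.* Start with $K=\emptyset$. Let $s$ run through the powers of two, from the least one that is at least $d(W)$ down to 1. For each $s$, put $\delta=\gamma/s$ and perform $L$ sweeps with parameters $(\delta,s)$. In round $r$, put $\theta=L\delta r$ and *accept* $p\in R$ if $p\in B(K,\theta\chi_p)$. Then add the accepted elements to $K$ and take the closure. This is a legitimate round by item 2 of Lemma 2.

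Since $K$ is closed, $\rho_\delta(K)=h(K)+\delta d(K)$. Item 3 of Lemma 2 therefore reads

$$\bigl(h(B)-h(K)\bigr)+\delta d(B-K)\le w(B-K),\qquad B=B(K,w), \tag{4}$$

and both terms on the left are nonnegative. In particular, each accepted element satisfies

$$\rho_0(p\mid K)\le\theta\le L\gamma=\Gamma/4. \tag{5}$$

*The cost.* To carry out a round, halve $R$ repeatedly down to singletons, and compute $B(K,\theta\chi_{R'})$ for each part $R'$. By item 1 of Lemma 2, the set for a part can be computed inside the set for its parent. By (4), it exceeds $K$ by weight at most $Lr|R'|$. The calls of the round, including the closure, thus have total size $O(d(W)+Lr|R|\log n)$.

We have $\mathbf E|R|\le d(W)/r$ and $d(W)/r\ge1/2$. By the Chernoff bound, $|R|\le Ld(W)/r$ except with probability $2^{-L/2}$. There are at most $L^3$ rounds, so the total size is $\widetilde O(d(W))$.

*The target is absorbed.* Suppose $d(Y-K)\le s$, as is true for the first value of $s$. Then

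$$\rho_\delta(Y\mid K)\le h(K\cup Y)-h(K)+\delta d(Y-K)\le h(Y)-h(K\cap Y)+\gamma\le3\delta s.$$

By Lemma 3, one sweep leaves $\mathbf E\,d(Y-K)\le 6s(\log s)/L\le s/4$. Each sweep therefore achieves $d(Y-K)\le s/2$ with conditional probability at least $1/2$, and all $L$ sweeps fail with probability at most $2^{-L}$. By induction, the final $K$ satisfies $d(Y-K)\le1/2$ with high probability. That is, $Y\subseteq K$.

*The output.* List the elements of $K$ by round, putting the accepted elements of a round before those added by its closure. By (5) and submodularity, $\rho_0$ increases by at most $\Gamma/4$ from one prefix to the next. Find by binary search the longest prefix $Z$ with $\rho_0(Z)\le\Gamma/2$, and return $F=\mathrm{cl}(Z)$.

If $Z\ne K$, then $h(F)>\Gamma/4\ge\gamma$, and item 1 holds. Otherwise $F=K\supseteq Y$. If item 1 fails in this case, then $h(Y)\le h(F)<\gamma$, because $Y$ is closed. Now (3) shows both that $F=Y$ and that item 2 holds. $\square$

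### 4.2 Splitting Algorithm

**Input:** Closed sets $C_{\rm lo}\subseteq C_{\rm hi}$.

**Output:** A chain of closed sets from $C_{\rm lo}$ to $C_{\rm hi}$ with prime blocks.

**Step 0:** [Initialize] If $C_{\rm lo}=C_{\rm hi}$, return this set. Otherwise put $C:=C_{\rm lo}$, $C':=C_{\rm hi}$, and $\mu:=(|C_{\rm lo}|+|C_{\rm hi}|)/2$.

**Step 1:** [Advance] Obtain $F$ by applying Lemma 4 to $C\subset C'$. If $|F|>\mu$, put $C':=F$ and repeat Step 1.

**Step 2:** [Find One Block] Obtain $D$ by a strict call on $[F,C']$. If $|D|\le\mu$, put $C:=D$ and go to Step 1.

**Step 3:** [Recurse] Apply the algorithm to $[C_{\rm lo},F]$ and to $[D,C_{\rm hi}]$, and concatenate the two chains.

### 4.3 Correctness and Complexity of the Splitting Algorithm

**Theorem 5** *Let $f$ be integer-valued and submodular with range at most $M$, and let $U$ be any given minimizer. A prime decomposition through $U$ can be found, with high probability, by ordinary and strict calls on $f$ and $\bar f$ of total size $\widetilde O(d(V))$.*

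PROOF. By Section 2.2, it suffices to analyze the algorithm on $[U,V]$. Assume that every application of Lemma 4 succeeds.

The sets $C$ and $C'$ remain closed, and $|C|\le\mu<|C'|$ throughout. In Step 2 we have $|F|\le\mu$, so $F\subset C'$. By Lemma 1, $D$ is closed and $D-F$ is prime over $F$. Hence the output is correct.

If Step 1 replaces $C'$, the gap is at least halved. If Step 2 replaces $C$, then either alternative of Lemma 4 gives $g(D)-g(C)\ge\gamma$, so the gap is multiplied by at most $1-1/(4L)$. The gap always lies between $1/(n+1)$ and $M+1$. Step 3 is therefore reached after $O(L^2)$ iterations, whose calls have total size $\widetilde O(d(C_{\rm hi}-C_{\rm lo}))$.

In Step 3, $|F|\le\mu<|D|$, so each subproblem has at most half as many elements. The recursion has depth $O(\log n)$, and the subproblems at one depth have disjoint ground sets. Summing gives the size bound. A union bound over the $O(nL^2)$ applications of Lemma 4 gives the probability bound. $\square$

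### 4.4 Cut functions

**Corollary 6** *Let $f(X)$ be the capacity of the arcs leaving $X$ in a digraph with $n$ vertices and $m$ arcs, plus a modular term $a(X)$. Assume that the nonnegative capacities and the entries of $a$ are integers of absolute value $n^{O(1)}$. For every fixed $\varepsilon>0$, a prime decomposition can be found with high probability in time $O((n+m)^{1+\varepsilon})$.*

PROOF. Merge parallel arcs, delete loops, and let $d(p)$ be one plus the number of arcs at $p$. Then $d(V)\le n+2m$. The function $\bar f$ has the same form on the reversed digraph. A minor on $[K,B]$ has the same form on the subdigraph induced by $B-K$, and can be built from the enclosing instance by scanning the arcs at $B-K$. All work outside the calls therefore takes $\widetilde O(n+m)$ time.

An ordinary call is a minimum $s$–$t$ cut problem. For a strict call, build the $s$–$t$ network representing the minor $h$ of $g$ and compute a maximum flow. Since $h\ge0=h(\emptyset)$, this flow saturates the arcs leaving $s$. After $s$ is deleted, $h(X)$ equals the residual capacity leaving $X$. Add arcs of prohibitively large capacity from $t$ to all other vertices. A global minimum directed cut now answers the call.

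For polynomially bounded integer capacities, maximum flow [3] and global minimum directed cut [6] on instances of size $z$ can be solved with high probability in time $z^{1+o(1)}$. When $z\ge n^{\varepsilon/4}$, our scaled capacities are polynomial in $z$, and we use these algorithms with $O(L)$ repetitions. For smaller $z$, we use classical strongly polynomial flow algorithms, which answer either call in time $O(z^4)\le O(zn^{3\varepsilon/4})$. Theorem 5 completes the proof. $\square$

## 5 Strict Calls in the Oracle Model

We now replace each strict call by ordinary calls. Take $d\equiv1$. Let $h$ be a minor of $g$ on a set $W$ of $N$ elements. Let $\lambda$ be its least value on a nonempty set, and fix a nonempty $S$ with $h(S)=\lambda$. For $\delta>0$, define the *excess* of a nonempty set $K$ by

$$e(K):=(\rho_\delta(K)-\lambda)/\delta.$$

The algorithm does not know $S$, $\lambda$, or $e$. Excess is nondecreasing, and halving $\delta$ at most doubles it. Furthermore,

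$$e(K\cup K')\le e(K)+e(K')\quad\text{if }K\cap K'\ne\emptyset, \tag{6}$$

$$|B(K,w)|\le e(K)+w(W)/\delta, \tag{7}$$

$$\rho_\delta(S\mid K)\le\delta|S-K|\quad\text{if }K\cap S\ne\emptyset. \tag{8}$$

Inequality (6) follows from submodularity and $\rho_\delta(K\cap K')\ge\lambda$. Inequality (7) follows from item 3 of Lemma 2. For (8), let $X$ attain $\rho_\delta(K)$. Then $h(X\cap S)\ge h(S)$, so $h(X\cup S)\le h(X)$.

We sample *terminals* so that one of them lies in $S$, and grow groups of terminals by sweeps. If a group meeting $S$ accepts little, it yields a small set containing $S$, on which we recurse. Groups that accept a great deal must overlap. By (6), their overlaps show how to regroup the terminals for a smaller penalty.

### 5.1 Localization Algorithm

Put $\Lambda:=256L^4N$. Let $H$ be the largest number of the form $2^i$, $i\in\mathbf Z$, with $H\le N/(2^{12}L^7)$. For each power of two $k$ with $1\le k<2N$, we make one *run*, in which $k$ is a guess for $|S|$.

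The *lengths* of a run are $Lk,2Lk,\dots,H$. A *cell* of length $\ell$ is an interval $[i\ell,(i+1)\ell)$ with $i$ a nonnegative integer. A *layout* gives each terminal a position in $[0,\Lambda)$, so at most $2\Lambda/\ell$ cells of length $\ell$ are occupied. Let $T_I$ be the set of terminals in cell $I$. The layout is *valid* if $e(T_I)\le\ell$ for every occupied cell $I$ of every length $\ell$.

**Input:** The function $h$ and the guess $k$.

**Output:** Some nonempty *candidates* and a list of subsets of $W$.

**Step 0:** [Initialize] Form $T$ by drawing $\lceil LN/k\rceil$ independent uniform elements of $W$. If $Lk>H$, minimize $h$ over the sets containing $t$, for each $t\in T$, record the results as candidates, and stop. Otherwise put $\delta:=2M$ and place the terminals at positions $0,2,4,\dots$.

**Step 1:** [Prune] Compute $B(T_I,0)$ for all occupied cells, from length $H$ downward, each inside the set for its parent cell. For each terminal $t$, compute $B(\{t\},0)$ inside the set for its shortest cell, and record it as a candidate. This gives $\rho_\delta(\{t\})$. Discard each $t$ for which this value exceeds the least one by more than $\delta k$. Stop if $\delta<1/(n(n+1))$.

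**Step 2:** [Grow] Treat each length $\ell$ separately. For every occupied cell $I$ of length $\ell$, start with $K_I:=T_I$ and charge zero. Perform the rounds of $L$ successive $(\delta,k)$-sweeps, using the same samples for all $I$. Round $r$ proceeds as follows.

(a) Place the sample $R$ on a second line, at positions $0,Lr,2Lr,\dots$. For a cell $J$ of that line, let $w_J$ give reward $L\delta r$ to each sampled element in $J$. Thus $w_J(W)/\delta$ is at most the length of $J$.

(b) For an occupied cell $I'$ of length $\ell'\ge\ell$, let $K_{I'}$ be the union of the $K_I$ with $I\subseteq I'$. For $\ell'=H,H/2,\dots,\ell$, compute $B(K_{I'},w_J)$ for all pairs of occupied cells $I',J$ of length $\ell'$. Below length $H$, compute it inside the set for the pair of parent cells.

(c) For each $I$ that is not frozen, go through the cells $J$ of length $\ell$. Add to $K_I$ the new sampled elements of $J$ that lie in the set computed for $(I,J)$, and charge $I$ the amount $Lr$ for each. If the total charge of $I$ exceeds $\ell$ after some $J$, *freeze* $I$ and make no further additions to $K_I$.

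After the last round, list $K_I$ for each $I$ that is not frozen.

**Step 3:** [Rearrange] Keep only the terminals whose cells froze at every length, and stop if there are none. For each $\ell$, join two terminals by an edge of length $12\ell$ if the final sets $K_I$ of their cells of length $\ell$ intersect. Take a minimum spanning forest, and walk around each tree, using every edge twice. Lay these walks along the line, beginning at 0 and starting each later walk at the first multiple of $H$ beyond the end of the previous one. Place each terminal at its first visit. Halve $\delta$ and go to Step 1.

The computations inside parent sets are exact, by item 1 of Lemma 2. A run is *abandoned*, keeping what it has already recorded, if any of the following bounds fails:

$$|R|\le 2N/r,\qquad |B(T_I,0)|\le\text{length of }I,\qquad |B(K_{I'},w_J)|\le5\ell'. \tag{9}$$

After all runs, we apply the entire algorithm recursively to the restriction of $h$ to each listed set, and return the best candidate found.

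### 5.2 Correctness and Complexity of the Localization Algorithm

Call one execution of Steps 1–3 a *phase*. There are at most $L$ runs, at most $L$ phases in a run, at most $L$ lengths, and at most $L^2$ rounds for each length in a phase.

**Lemma 7** *The positions assigned in Step 3 lie in $[0,\Lambda)$.*

PROOF. Fix $\ell$. By (9), the sum of $Lr|R|$ over its rounds is at most $Q:=2L^3N$. Frozen cells with disjoint final sets were charged for different pairs (element, round), and each was charged more than $\ell$. Hence at most $Q/\ell$ frozen cells have pairwise disjoint final sets. By choosing one terminal from each component, we see that the graph of edges of length at most $12\ell$ has at most $Q/\ell$ components.

The minimum spanning forest has at most $|T|\le2LN/k$ edges of length $12Lk$. For $\ell>Lk$, it has at most $2Q/\ell$ edges of length $12\ell$, by the component bound for $\ell/2$. Its total length is therefore at most $24L^2N+24QL\le72L^4N$.

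There are at most $Q/H$ trees, and each walk is followed by an unused stretch of length at most $H$. All positions are thus below $144L^4N+Q<\Lambda$. $\square$

The initial layout is valid. Indeed, $\delta=2M$ gives $e(X)\le|X|+1\le2|X|$, and a cell of length $\ell$ holds at most $\ell/2$ terminals.

**Lemma 8** *Assume $|S|\le k$. Suppose that a phase begins with a valid layout and a terminal $t^*\in S$, and that its samples satisfy the first bound in (9). Then the other bounds in (9) hold, Step 1 retains $t^*$, and any layout produced in Step 3 is valid for $\delta/2$.*

PROOF. The second bound in (9) follows from (7) and validity. We have $\rho_\delta(\{t^*\})\le\lambda+\delta k$, while $\rho_\delta(\{t\})\ge\lambda$ for every $t$. So Step 1 retains $t^*$, and every retained terminal has excess at most $2k$.

In Step 2, one cell $J$ contributes at most $\ell$ to a charge, so no charge exceeds $2\ell$. Let $K$ be the value of $K_I$ at the start of a round, and let $Z$ be the set added on account of $J$. Item 3 of Lemma 2 gives $\rho_\delta(Z\mid K)\le w_J(Z)$, which is $\delta$ times the charge for $Z$. By submodularity, these bounds can be added over $J$, and then over rounds. Thus at all times

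$$e(K_I)\le e(T_I)+2\ell\le3\ell.$$

For a cell $I'$ of length $\ell'$, each $K_I$ with $I\subseteq I'$ meets $T_{I'}$. By (6),

$$e(K_{I'})\le\ell'+(\ell'/\ell)\,3\ell=4\ell'.$$

The third bound in (9) now follows from (7).

If Step 3 joins $t$ and $t'$ by an edge of length $12\ell$, then (6) gives $e(\{t,t'\})\le6\ell$. After $\delta$ is halved, the excess of each edge is therefore at most its length, and each terminal has excess at most $4k\le Lk$. The terminals in a new cell of length $\ell$ lie on a single subwalk of length less than $\ell$. If there are at least two, applying (6) along that subwalk bounds their excess by $\ell$. If there is one, its excess is at most $Lk\le\ell$. $\square$

**Proposition 9** *A strict call of size $N$ can be answered, with high probability, by $\widetilde O(N^2)$ ordinary calls whose squared sizes sum to $\widetilde O(N^2)$.*

PROOF. *Cost.* If a run ends in Step 0, it makes at most $L^2N/H+1=\widetilde O(1)$ calls. Otherwise, consider one round of Step 2. At length $H$ there are at most $(2\Lambda/H)^2=\widetilde O(1)$ calls, each of size at most $N$. At a length $\ell'<H$ there are at most $(2\Lambda/\ell')^2$ calls, each of size at most $10\ell'$ by (9). Their squared sizes sum to at most $400\Lambda^2$. The calls for cells in Step 1 obey the same bounds, and those for single terminals contribute at most $|T|(Lk)^2=\widetilde O(N^2)$. So both claimed bounds hold apart from the recursion.

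A set listed at length $\ell$ has at most $|T_I|+\ell\le2\ell\le2H$ elements, by (9) and the bound on its charge. The sets listed for one run, phase, and length have total size at most $4\Lambda$. Hence

$$\sum_{K\text{ listed}}|K|^2\le L^3\cdot4\Lambda\cdot2H\le N^2/2.$$

The recursion therefore has depth $O(\log N)$ and at most doubles the bounds.

*Correctness.* Consider the run with $|S|\le k<2|S|$. Except with probability $\exp(-L/2)$, it draws a terminal $t^*\in S$. If the run ends in Step 0, it then finds the value $\lambda$. Otherwise $N/r\ge N/k\ge L$, so each sample violates (9) with probability at most $\exp(-L/3)$. In the absence of such a violation, Lemma 8 applies to every phase that begins with $t^*$ present.

Suppose $t^*$ is present when $\delta$ falls below $1/(n(n+1))$. Its candidate has value at most $\lambda+\delta k<\lambda+1/(n+1)$. Values of $h$ are multiples of $1/(n+1)$, so this candidate is optimal.

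Otherwise, in some phase and at some length, the cell $I$ of $t^*$ does not freeze, and $K_I$ is listed. We claim that $S\subseteq K_I$ with high probability. Fix a phase and a length, and condition on the history before its sweeps, with $t^*$ present. Let $K^*$ equal $K_I$ until $I$ freezes or the run is abandoned, and equal $W$ afterward. By item 2 of Lemma 2, $K^*$ undergoes $L$ legitimate $(\delta,k)$-sweeps. By (8) and Lemma 3, each sweep multiplies $\mathbf E|S-K^*|$ by at most $2(\log k)/L\le1/2$. So the probability that $K_I$ is listed without containing $S$ is at most $N2^{-L}$. A union bound over phases and lengths proves the claim.

The least value of $h$ on a nonempty subset of this listed set is again $\lambda$. Following this one branch through the $O(\log N)$ levels of recursion proves the proposition. $\square$

## 6 Evaluation Complexity and Extreme Points

### 6.1 Upper bound

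**Theorem 10** *Let $f$ be an integer-valued submodular function on $n$ elements, given by an evaluation oracle and a bound $M\ge2$ on $\max f-\min f$. A randomized algorithm finds a prime decomposition with high probability, using $n^2\log^{O(1)}(nM)$ evaluations and $n^3\log^{O(1)}(nM)$ arithmetic operations. The decomposition can be made to pass through any prescribed minimizer.*

PROOF. If no minimizer is prescribed, find one by an ordinary call. Apply Theorem 5 with $d\equiv1$. Each call has size at most $n$, so the squared sizes sum to $\widetilde O(n^2)$. By Proposition 9, this remains true when the strict calls are replaced by ordinary ones, and there are $\widetilde O(n^2)$ calls altogether.

The algorithm of [11] minimizes an integer-valued submodular function on $z$ elements, with values bounded by $M'$, with constant success probability. It uses $O(z^2\log(zM'))$ evaluations and $z^3\log^{O(1)}(zM')$ operations. To answer an ordinary call, clear denominators, multiply by $n+1$, and subtract $|X|$. The largest minimizer becomes the unique one, and $M'=(nM)^{O(1)}$. Repeating $O(L)$ times and keeping the best result makes all calls correct with high probability.

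The total number of evaluations is thus $\widetilde O(n^2)$. The minimizations take $\widetilde O(n^3)$ operations. So does the remaining work, allowing $\widetilde O(n)$ operations to prepare each call and each evaluation. $\square$

### 6.2 Lower bound

The following example is the hidden-pair construction of [7, Theorem 4.3], complemented and adjusted so that the ground set is prime.

**Theorem 11** *Let $n\ge3$ and $M=4n$. An algorithm that finds a prime decomposition with probability at least $2/3$ on every input makes at least $\frac13\binom n2$ evaluations in the worst case. The same holds for pseudoprime decompositions.*

PROOF. Let $f(\emptyset)=0$, let $f(X)=2n+1$ for $|X|=1$, and let $f(X)=4n-2|X|$ for $|X|\ge2$. This is a concave function of $|X|$, so it is submodular. Every nonempty proper subset has value greater than $f(V)=2n$. By (2), the only decomposition of either kind is $\emptyset\subset V$.

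For a pair $E$, obtain $f_E$ by lowering the value on $E$ to $2n-1$. Among the local submodular inequalities, only those of the form

$$f_E(\{x,u\})+f_E(\{x,v\})\ge f_E(\{x\})+f_E(\{x,u,v\}),\qquad E=\{x,u\},\ v\notin E,$$

could be harmed. Both sides equal $6n-5$, so $f_E$ is submodular. Since $f_E(E)<f_E(V)$, the chain $\emptyset\subset V$ is not a pseudoprime decomposition for $f_E$.

The executions on $f$ and $f_E$ agree until $E$ is evaluated. The algorithm must output $\emptyset\subset V$ with probability at least $2/3$ on $f$ and at most $1/3$ on $f_E$. On input $f$, it therefore evaluates each pair with probability at least $1/3$. Summing over the pairs gives the bound. $\square$

### 6.3 Extreme point solutions

Coullard's extreme points [4, Theorem 27] can now be obtained within the bounds of Theorem 10. Let

$$P:=\{x\in\mathbf R^V:\ x\le0,\ x(X)\le f(X)\text{ for all }X\subseteq V\}.$$

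**Corollary 12** *Given the decomposition of Theorem 10, choose any $u_i\in C_i-C_{i-1}$ for $1\le i\le j$. Then*

$$x:=\sum_{i=1}^{j}\bigl(f(C_i)-f(C_{i-1})\bigr)\chi_{u_i}$$

*is an extreme point of $P$ that maximizes $x(V)$.*

PROOF. By (2), $x\le0$. Write $A_i=C_i-C_{i-1}$. Submodularity gives

$$f(X)\ge\sum_{i=1}^q\bigl(f(C_{i-1}\cup(X\cap A_i))-f(C_{i-1})\bigr).$$

If $i\le j$ and $A_i\subseteq X$, the $i$th term equals $x(A_i)$. In every other case it is nonnegative, by (1) and (2). Hence $x\in P$.

Every $x'\in P$ satisfies $x'(V)\le x'(C_j)\le f(C_j)=x(V)$. Finally, $x$ is determined by the tight constraints $x(C_i)=f(C_i)$ for $i\le j$ and $x_v=0$ for $v\notin\{u_1,\dots,u_j\}$. $\square$

## 7 Conclusions

For polynomially bounded integer values, Theorems 10 and 11 determine the randomized evaluation complexity of prime and pseudoprime decomposition up to logarithmic factors. We have not tried to reduce those factors, and their exponents are large. Two questions remain.

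Can the dependence on $\log M$ be removed? It enters through the reduction of the gap in Theorem 5 and the halving of the penalty in Section 5, so substituting the strongly polynomial algorithm of [5] is not enough.

Can the reduction of Theorem 5 be made deterministic? Its only source of randomness is the sweep.
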